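\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Exact Efficiency of Amortized Inference\\ with Mean-Pooling Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
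We determine how many summary statistics a mean-pooling network needs to estimate a $d$-dimensional parameter efficiently from $n$ independent observations. Classical results on sufficiency and on the method of moments do not answer this question, because a learned encoder may change with $n$ and may store several statistics in one coordinate. We allow an arbitrary measurable encoder with $K$ outputs and a decoder with normalized Lipschitz constant at most $n^{\lambda+o(1)}$. We prove that the asymptotic Bayes risk of such a network is at least that of the best method of moments with $r$ moments, where $r=K$ for $\lambda<1/2$ and $r=\lfloor K(1+2\lambda)\rfloor$ for $\lambda\ge1/2$. For regular models with bounded likelihood ratios and $K\ge2d+1$, the bound is sharp, including its constant. In this setting, full efficiency is possible exactly when the model lies in an exponential family of dimension $r$, and any superpolynomial Lipschitz constant makes $2d+1$ summaries enough. We also express the loss of efficiency through the spectrum of the score functions. The lower bound comes from an entropy argument that limits the rank of the influence function of the network.
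\end{abstract}

\noindent{\it Keywords}: Amortized inference, Deep Sets, summary statistics, asymptotic efficiency, Pitman--Koopman--Darmois theorem.

\section{Introduction}

Neural networks are now a standard tool for inference in statistical models that can be simulated \cite{Chan,Radev,Sainsbury,Zammit}. One draws a parameter $\theta\in\Theta\subset\R^d$ from a prior $\pi$, draws $X_1,\dots,X_n$ independently from $P_\theta$, and trains a network to recover $\theta$ from the sample. The usual architecture is the Deep Sets network \cite{Zaheer} with mean pooling,
\begin{equation}\label{net}
\hat\theta=\rho\Big(\frac1n\sum_{i=1}^n\phi(X_i)\Big),
\end{equation}
where $\phi:\cX\to\R^K$ is the encoder and $\rho:\R^K\to\R^d$ is the decoder. The width $K$ is the number of summary statistics. The training objective, multiplied by $n$, is the Bayes risk
\[
\cE_n(\phi,\rho)=n\int_\Theta\E_\theta|\hat\theta-\theta|^2\,d\pi(\theta).
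\]
For estimators that see the whole sample, the classical benchmark is
\[
J_\infty=\int_\Theta\tr I(\theta)^{-1}\,d\pi(\theta),
\]
where $I(\theta)$ is the Fisher information. How close to $J_\infty$ can a network of width $K$ come?

The existing theory gives two partial answers. By the Pitman--Koopman--Darmois theorem \cite{Darmois,Koopman,Pitman}, a regular sufficient statistic of fixed dimension exists only in exponential families, and this restriction has been described as inherent to mean pooling \cite{Wehenkel}. On the other hand, Deep Sets estimators were recently shown to be efficient when the width is allowed to grow polynomially \cite{Transfer}. Neither result determines what a given width can achieve. Efficiency is much weaker than sufficiency, and the theory of moment estimators applies to an encoder that stays fixed as $n$ grows. An encoder that depends on $n$ can write different statistics into different digits of one coordinate. To read those digits the decoder must be sensitive to small changes of its input. We therefore study width and sensitivity together.

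\begin{defi}[Mean-pooling networks of type $(K,\lambda)$]\label{deftype}
The sensitivity of the network \eqref{net} is
\[
\Lambda(\phi,\rho)=\Lip(\rho)\,\sup_{\theta\in\Theta}\big(\E_\theta|\phi(X)|^2\big)^{1/2},
\]
where $\phi$ is measurable and both factors are finite. Let $\lambda\ge0$. A sequence $(\phi_n,\rho_n)$ of networks of width $K$ has type $(K,\lambda)$ if $\Lambda(\phi_n,\rho_n)\le n^{\lambda+o(1)}$. We write
\[
\cE(K,\lambda)=\inf\ \liminf_{n\to\infty}\cE_n(\phi_n,\rho_n),
\]
where the infimum is over all sequences of type $(K,\lambda)$.
\end{defi}

The sensitivity does not change when a scale factor is moved from the encoder to the decoder. If the observations have bounded second moments, then every sequence of ReLU networks with $K$ pooled features, bounded depth, and polynomially bounded size and weights has type $(K,\lambda)$ for some $\lambda$.

In this paper we compute $\cE(K,\lambda)$. It depends on the two parameters only through the integer
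\begin{equation}\label{rank}
r(K,\lambda)=\begin{cases}K,&0\le\lambda<1/2,\\ \lfloor K(1+2\lambda)\rfloor,&\lambda\ge1/2.\end{cases}
\end{equation}
We first prove that no network of type $(K,\lambda)$ does better than the best method of moments with $r(K,\lambda)$ moments. We then construct networks that match this bound when $K\ge2d+1$ and the likelihood ratios are bounded. Thus increasing the sensitivity exponent brings no gain until it reaches $1/2$. At that point the number of usable moments doubles, and each further factor $\sqrt n$ adds $K$ more. Finally we estimate the resulting loss of efficiency and work out two examples.

\medskip
\noindent\textbf{Notations}: $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\Var U=\E|U-\E U|^2$ for a random vector $U$. The identity matrix is $\mathrm{Id}$, and $A^+$ is the pseudoinverse of $A$. The space of square integrable functions with mean zero under $Q$ is $L_0^2(Q)$. A Lipschitz map $\mu$ on $\Theta$ is an \emph{embedding} if $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$ for some $c>0$. The positive constants $c,C$ may change from line to line and never depend on $n$.

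\section{Main Results}

The following regularity conditions are in force throughout.

\begin{ass}\label{A1}
The set $\Theta\subset\R^d$ is compact and convex with nonempty interior. The prior $\pi$ has a Lebesgue density that is continuous and positive on the interior. The distributions $P_\theta$ are distinct and have densities $p_\theta(x)>0$ with respect to a $\sigma$-finite measure $\nu$. These densities are twice continuously differentiable in $\theta$, and
\[
\int\sup_{\theta\in\Theta}\Big(p_\theta+|\nabla p_\theta|+|\nabla^2p_\theta|+\frac{|\nabla p_\theta|^2}{p_\theta}\Big)d\nu<\infty .
\]
With $s_\theta=\nabla\log p_\theta$, the matrix $I(\theta)=\E_\theta[s_\theta s_\theta^T]$ is invertible for every $\theta$.
\end{ass}

Put $\bar p=\sup_\theta p_\theta$. We fix a probability measure $Q$ equivalent to $\nu$ and a constant $c_0\in(0,1)$ with
\begin{equation}\label{minor}
P_\theta\ge c_0Q\qquad\text{for all }\theta\in\Theta.
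\end{equation}
Such a pair always exists, since we may normalize the positive function $\min_\theta p_\theta$. The next condition is used only where it is stated.

\begin{ass}[Bounded likelihood ratios]\label{A2}
In addition, $P_\theta\le c_0^{-1}Q$ for all $\theta\in\Theta$.
\end{ass}

\subsection{A lower bound for all mean-pooling networks}

Let $\cH$ be the Hilbert space of functions $g:\Theta\times\cX\to\R^d$ with
\[
\|g\|^2=\int\E_\theta|g(\theta,X)|^2\,d\pi(\theta)<\infty .
\]
We call $g\in\cH$ an \emph{influence function} if
\begin{equation}\label{infl}
\E_\theta\, g(\theta,X)=0,\qquad \E_\theta\big[g(\theta,X)s_\theta(X)^T\big]=\mathrm{Id}
\end{equation}
for almost every $\theta$. We say that $g\in\cH$ has \emph{rank at most $r$} if $g(\theta,x)=A(\theta)v(x)-b(\theta)$ almost everywhere, for measurable $A$, $b$ and $v:\cX\to\R^r$. This is the form of the influence function of a moment estimator based on $v$. Define
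\[
J(r)=\inf\big\{\|g\|^2:\ g\text{ is an influence function of rank at most }r\big\},
\]
with $\inf\emptyset=\infty$. The efficient influence function is $g^*(\theta,x)=I(\theta)^{-1}s_\theta(x)$. By \eqref{infl}, every influence function satisfies $\langle g,g^*\rangle=\|g^*\|^2=J_\infty$, and hence
\begin{equation}\label{pyth}
\|g\|^2=J_\infty+\|g-g^*\|^2 .
\end{equation}

\begin{thm}\label{thmlower}
For every $K\ge1$ and $\lambda\ge0$,
\[
\cE(K,\lambda)\ge J\big(r(K,\lambda)\big).
\]
\end{thm}

The theorem requires no continuity of the encoders and no relation between the networks used at different sample sizes. The estimators need not be unbiased or asymptotically normal.

\subsection{A matching construction}

Let $v:\cX\to\R^r$ satisfy $\int|v|^2\bar p\,d\nu<\infty$. Write $\mu_v(\theta)=\E_\theta v$ for its mean map, $D_v(\theta)=\E_\theta[vs_\theta^T]$, and $\Sigma_v(\theta)$ for its covariance matrix. The asymptotic Bayes risk of the optimally weighted method of moments \cite{Hansen} is
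\begin{equation}\label{gmm}
G(v)=\int\tr\big[(D_v^T\Sigma_v^+D_v)^{-1}\big]\,d\pi,
\end{equation}
where the integrand is infinite if the matrix is singular. By the Gauss--Markov theorem, the integrand is the minimum of $\tr(A\Sigma_vA^T)$ subject to $AD_v=\mathrm{Id}$. When it is finite, a minimizer is
\begin{equation}\label{Av}
A_v=(D_v^T\Sigma_v^+D_v)^{-1}D_v^T\Sigma_v^+ .
\end{equation}

\begin{thm}\label{thmupper}
Let $K\ge2d+1$, $\lambda\ge0$ and $r=r(K,\lambda)$. For every $v:\cX\to\R^r$ with $\int|v|^2\bar p\,d\nu<\infty$ and every $\epsilon>0$, there is a sequence of type $(K,\lambda)$ with
\[
\limsup_{n\to\infty}\cE_n(\phi_n,\rho_n)\le G(v)+\epsilon .
\]
Consequently, under Assumption \ref{A2},
\begin{equation}\label{exact}
\cE(K,\lambda)=J\big(r(K,\lambda)\big)=\inf_{v\in L^2(Q;\R^{r})}G(v).
\end{equation}
\end{thm}

For $\lambda\ge1/2$ our encoder has the form $Lw+\varepsilon_nz$. Here $w$ consists of $r-K$ integer-valued features, $z$ consists of $K$ further features, and the matrix $L$ keeps different integer vectors far enough apart for both sums to be recovered. Only the scalar $\varepsilon_n$ depends on $n$.

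The two theorems give a version of the Pitman--Koopman--Darmois theorem for efficiency. Let $r_0$ be the least $r$ for which there are functions $\eta,\psi,u$ and $v:\cX\to\R^r$ with
\[
\log p_\theta(x)=\eta(\theta)\cdot v(x)-\psi(\theta)+u(x)
\]
for every $\theta$ and almost every $x$. Put $r_0=\infty$ if there is no such $r$.

\begin{cor}\label{corpkd}
\begin{enumerate}
\item[(i)] If $r(K,\lambda)<r_0$, then $\cE(K,\lambda)>J_\infty$.
\item[(ii)] Under Assumption \ref{A2}, if $K\ge2d+1$ and $r(K,\lambda)\ge r_0$, then $\cE(K,\lambda)=J_\infty$.
\item[(iii)] Under Assumption \ref{A2}, if $\log\Lambda_n/\log n\to\infty$, then there are networks of width $2d+1$ and sensitivity at most $\Lambda_n$ with $\limsup_n\cE_n\le J_\infty$, even when $r_0=\infty$.
\end{enumerate}
\end{cor}

The lower bound also applies when the decoder returns an approximate posterior. Let $W_2$ be the quadratic Wasserstein distance.

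\begin{cor}\label{corpost}
Suppose Assumption \ref{A2} holds. Consider networks of type $(K,\lambda)$ whose decoders return distributions $q_n$ on $\R^d$, with Lipschitz constants measured in $W_2$. Then
\[
\liminf_{n\to\infty}\ n\,\E\,W_2^2\big(q_n,\pi(\cdot\mid X_1,\dots,X_n)\big)\ge J\big(r(K,\lambda)\big)-J_\infty ,
\]
where the expectation is over the prior and the sample.
\end{cor}

\subsection{Rates for the loss of efficiency}

For $g\in\cH$ define an operator $T_g:L^2(\pi;\R^d)\to L^2_0(Q)$ by
\[
(T_g\alpha)(x)=\int\alpha(\theta)\cdot\big(g(\theta,x)-\E_Q\,g(\theta,X)\big)\,d\pi(\theta).
\]
By \eqref{minor}, its Hilbert--Schmidt norm satisfies
\begin{equation}\label{HS}
\|T_g\|_{\mathrm{HS}}^2=\int\Var_Q g(\theta,X)\,d\pi(\theta)\le c_0^{-1}\|g\|^2 .
\end{equation}
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the squared singular values of $T_{g^*}$. They are the principal component variances of the normalized scores as $\theta$ ranges over the prior.

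\begin{thm}\label{thmrate}
For every $r$ we have $J(r)-J_\infty\ge c_0\sum_{j>r}\kappa_j$. Under Assumption \ref{A2} there is a constant $C$, independent of $r$, such that
\[
J(r+2d+1)-J_\infty\le C\sum_{j>r}\kappa_j .
\]
\end{thm}

In our first example the loss decays geometrically with the effective number of moments.

\begin{cor}\label{corcauchy}
Let $P_\theta$ be the Cauchy distribution with location $\theta\in[-1,1]$ and unit scale. There is a constant $C>1$ such that, for all $K\ge3$ and $\lambda\ge0$,
\[
C^{-r(K,\lambda)}\le\cE(K,\lambda)-J_\infty\le C\,5^{-r(K,\lambda)/2}.
\]
\end{cor}

The second example is logistic regression with label noise. It shows that no width polynomial in $d$ makes the relative loss vanish.

\begin{cor}\label{corlogistic}
Let $X=(Z,Y)$, where $Z$ is standard Gaussian in $\R^d$ and
\[
P_\theta(Y=y\mid Z)=\tfrac12+\tfrac y4\tanh(\theta\cdot Z),\qquad y\in\{-1,1\}.
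\]
Let $\pi$ be uniform on the unit ball. For every integer $k\ge1$ there is $\epsilon_k>0$ such that, for all sufficiently large $d$,
\[
\cE(K,\lambda)\ge(1+\epsilon_k)J_\infty\qquad\text{whenever }K(1+2\lambda)\le d^k .
\]
\end{cor}

\section{Related work and discussion}

We compare our results with earlier work on sufficiency, on moment estimators, and on networks for sets.

The theorem of Darmois, Koopman and Pitman \cite{Darmois,Koopman,Pitman} concerns statistics that preserve the likelihood exactly. It needs regularity, since a continuous real function on $\R^n$ can be injective outside a null set \cite{Denny}. Hipp \cite{Hipp} proved a version for locally Lipschitz real statistics. Corollary \ref{corpkd} replaces sufficiency by first-order efficiency and puts the regularity on the decoder. It also determines the dimension of the resulting exponential family, which can exceed the number of summaries. The additive form of the summary is essential here. Without it, the $d$ posterior means already minimize the quadratic risk \cite{Fearnhead}.

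For a fixed feature map, the covariance in \eqref{gmm} is due to Hansen \cite{Hansen}. Analogous limits hold for approximate Bayesian computation when the summary obeys a central limit theorem \cite{Li}. It is also known that a moment estimator is efficient when the score lies in the closed span of its moments \cite{Carrasco}. The same principle underlies score compression \cite{Alsing}, and polynomial approximations of the log-likelihood give additive summaries for generalized linear models \cite{Huggins}. Theorem \ref{thmrate} is a quantitative form of this principle. The main new statement is Theorem \ref{thmlower}, which reduces arbitrary sequences of networks to moment estimators. A central limit theorem for the summary cannot give this reduction: the networks of Theorem \ref{thmupper} use information that disappears in the Gaussian limit.

Among works on neural inference, the closest are \cite{Wehenkel} and \cite{Transfer}. The former analyzes models that have a mean-pooled sufficient statistic. The latter proves efficiency with growing width, under conditions on the model and the training error, and studies transfer between sample sizes. We give the optimal risk at each fixed width $K\ge2d+1$, show that growing width is necessary at polynomial sensitivity when $r_0=\infty$, and show that it is unnecessary at superpolynomial sensitivity. We know of no earlier lower bound on the risk that covers encoders depending on $n$. A separate line of work asks for the width needed to represent every continuous function of a set \cite{Zaheer,Wagstaff,Syed}. That width grows with $n$, because all pairs of samples must be distinguished.

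Several of our tools come from other subjects. The decomposition of a symmetric statistic is the Hoeffding decomposition \cite{Efron,Vaart}, and its use for conditioning on partial sums follows Dembo, Kagan and Shepp \cite{Dembo}. Measuring additive dimension by the growth of entropy is familiar in additive combinatorics \cite{Tao}. Encoding a set in the digits of a sum appears in \cite{Zaheer,Wagstaff}, and separating integer signals by Diophantine approximation is the idea of real interference alignment \cite{Motahari}. The number $2d+1$ comes from the generic form of Whitney's embedding argument \cite{Sauer}.

Our results concern what networks can represent as $n\to\infty$. They do not say that training finds the construction of Theorem \ref{thmupper}, whose encoder takes finitely many values. For $K\le2d$, or without Assumption \ref{A2}, the lower bound holds but we do not prove that it is sharp. The bound is specific to a single pooling layer. A second layer can average the score at a preliminary estimate, which is the classical one-step estimator \cite{Vaart}.

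\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thmlower}}

We extract a limiting influence function from the networks and then bound its rank. We begin with two general facts.

\begin{lem}\label{lemrank}
For $g\in\cH$ the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ has rank at most $r$.
\item[(b)] There is a space $W\subset L^2(Q)$ of dimension at most $r+1$ that contains the constants and, for almost every $\theta$, the components of $g(\theta,\cdot)$.
\item[(c)] $T_g$ has rank at most $r$.
\end{enumerate}
In this case the features $v$ can be taken in $L^2(Q;\R^r)$. The set of such $g$ is weakly closed in $\cH$.
\end{lem}

\begin{proof}
Given (a), intersect the span of $1,v_1,\dots,v_r$ with $L^2(Q)$ to get (b). Given (b), the range of $T_g$ lies in $W\cap L^2_0(Q)$, which gives (c). Given (c), the singular value decomposition of $T_g$ gives (a) with $v\in L^2(Q;\R^r)$. By \eqref{HS}, each map $g\mapsto\langle T_g\alpha,f\rangle$ is weakly continuous. Condition (c) says that all determinants $\det(\langle T_g\alpha_i,f_j\rangle)_{i,j\le r+1}$ vanish, so it defines a weakly closed set.
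\end{proof}

\begin{lem}\label{lemhoeff}
Let $U$ be a square integrable, vector-valued, symmetric function of i.i.d.\ variables $X_1,\dots,X_n$. Put $u(x)=\E[U\mid X_1=x]-\E U$. Then $\E|u(X_1)|^2\le\Var U/n$, and for $m\le n$,
\[
\E\Big|\E[U\mid X_1,\dots,X_m]-\E U-\sum_{i=1}^mu(X_i)\Big|^2\le\frac{m^2}{n^2}\Var U .
\]
\end{lem}

\begin{proof}
The Hoeffding decomposition \cite{Efron,Vaart} writes $U-\E U$ as an orthogonal sum of terms indexed by the nonempty subsets of $\{1,\dots,n\}$. Conditioning on $X_1,\dots,X_m$ keeps exactly the subsets of $\{1,\dots,m\}$, and the term of $\{i\}$ is $u(X_i)$. Let $\sigma_j^2$ be the second moment of a term of size $j$. Then $\Var U=\sum_j\binom nj\sigma_j^2$, and the left side of the display is $\sum_{j\ge2}\binom mj\sigma_j^2$. Now use $\binom mj\le(m/n)^j\binom nj$.
\end{proof}

Fix a sequence of type $(K,\lambda)$. We may assume that $\cE_n$ converges along a subsequence to its finite lower limit, and we work along that subsequence. Projecting onto $\Theta$ increases neither the risk nor the Lipschitz constant, so we assume that $\rho_n$ takes values in $\Theta$. After rescaling,
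\[
\sup_\theta\E_\theta|\phi_n|^2\le1,\qquad\Lip(\rho_n)\le\Lambda_n,\qquad1\le\Lambda_n\le n^{\lambda+o(1)} .
\]
Write $S_m=\sum_{i\le m}\phi_n(X_i)$ and $\Phi_n(u)=n\rho_n(u/n)$. Then $n\hat\theta=\Phi_n(S_n)$, and $\Phi_n$ is $\Lambda_n$-Lipschitz.

If $\lambda<1/2$, we make one more reduction. Put $\delta=(1/2-\lambda)/2$ and convolve $\rho_n$ with a Gaussian of standard deviation $n^{\delta-1}$ in each coordinate. The values stay in $\Theta$ and move by at most $\sqrt K\Lambda_nn^{\delta-1}=o(n^{-1/2})$, so the limit of $\cE_n$ is unchanged. Placing all but one derivative on the Gaussian gives
\begin{equation}\label{smooth}
\sup_u|\nabla^j\Phi_n(u)|\le C_j\Lambda_nn^{-\delta(j-1)},\qquad j\ge1 .
\end{equation}

In both cases define
\[
g_n(\theta,x)=n\big(\E_\theta[\hat\theta\mid X_1=x]-\E_\theta\hat\theta\big).
\]

\begin{lem}\label{lemlimit}
Along a subsequence, $g_n$ converges weakly in $\cH$ to an influence function $g$ with $\|g\|^2\le\lim\cE_n$.
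\end{lem}

\begin{proof}
Lemma \ref{lemhoeff} gives $\|g_n\|^2\le\cE_n$. Hence a weak limit $g$ exists and satisfies the norm bound. The identity $\E_\theta g_n=0$ passes to the limit.

Put $a_n(\theta)=\E_\theta\hat\theta$. Since $\hat\theta$ is bounded, Assumption \ref{A1} allows differentiation under the integral, and
\[
\nabla a_n(\theta)=n\E_\theta\big[\hat\theta\,s_\theta(X_1)^T\big]=\E_\theta[g_ns_\theta^T].
\]
Also $\int|a_n(\theta)-\theta|^2d\pi\le\cE_n/n\to0$. Let $\chi$ be a smooth function with compact support in the interior of $\Theta$. The prior density is bounded below on that support, so
\[
\int\chi\,\E_\theta[gs_\theta^T]\,d\theta=\lim_n\int\chi\,\nabla a_n\,d\theta=-\lim_n\int a_n\nabla\chi^T\,d\theta=\mathrm{Id}\int\chi\,d\theta .
\]
This proves \eqref{infl}.
\end{proof}

The next lemma handles low sensitivity. Its idea is that one observation barely changes the expected gradient of the decoder, so $g_n$ is almost affine in $\phi_n$.

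\begin{lem}\label{lemlow}
If $\lambda<1/2$, then $g$ has rank at most $K$.
\end{lem}

\begin{proof}
Fix an integer $k\ge1/\delta$. Put
\[
\Psi_\theta(u)=\E_\theta\Phi_n(u+S_{n-1}),\qquad B_j(\theta)=\E_\theta\nabla^j\Phi_n(S_n),
\]
and
\[
e_n(\theta,x)=\sum_{j=1}^k\big|\nabla^j\Psi_\theta(\phi_n(x))-B_j(\theta)\big| .
\]
Apply Lemma \ref{lemhoeff} to $U=\nabla^j\Phi_n(S_n)$. By \eqref{smooth}, $\E_\theta e_n^2\le C\Lambda_n^2/n$ for all $\theta$. By \eqref{minor}, a bound of the same form holds under $Q$.

The Euler--Maclaurin formula gives universal constants $\beta_j$ such that every smooth function $h$ on $[0,1]$ satisfies
\[
\Big|h(1)-h(0)-h'(0)-\sum_{j=1}^k\beta_j\big(h^{(j)}(1)-h^{(j)}(0)\big)\Big|\le C_k\sup|h^{(k+1)}| .
\]
Let $E_n=\{x:|\phi_n(x)|\le\log n\}$. For $x,x'\in E_n$, apply the formula to $\Psi_\theta$ on the segment from $\phi_n(x')$ to $\phi_n(x)$. Since $k\delta\ge1$, we obtain
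\begin{multline}\label{affine}
\big|g_n(\theta,x)-g_n(\theta,x')-B_1(\theta)(\phi_n(x)-\phi_n(x'))\big|\\
\le C(\log n)^{k+1}\big(e_n(\theta,x)+e_n(\theta,x')+\Lambda_n/n\big).
\end{multline}
The complement of $E_n$ has probability $O(\log^{-2}n)$ under $Q$ and under every $P_\theta$. Put $\bar\phi_n=\E_Q[\phi_n\mid E_n]$ and $\bar g_n(\theta)=\E_Q[g_n(\theta,X)\mid E_n]$. The function
\[
\tilde g_n(\theta,x)=B_1(\theta)\big(\phi_n(x)-\bar\phi_n\big)\mathbf 1_{E_n}(x)+\bar g_n(\theta)
\]
has rank at most $K$. Averaging \eqref{affine} over $x'\sim Q(\cdot\mid E_n)$ gives
\[
\|(g_n-\tilde g_n)\mathbf 1_{E_n}\|\le C(\log n)^{k+1}\Lambda_n/\sqrt n\to0 .
\]
The rest of $g_n-\tilde g_n$ is $(g_n-\bar g_n)\mathbf 1_{E_n^c}$. It is bounded in $\cH$ and is supported on sets whose measure tends to zero, so it converges weakly to zero. Hence $\tilde g_n$ converges weakly to $g$, and Lemma \ref{lemrank} finishes the proof.
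\end{proof}

For general $\lambda$ we use the fact that partial sums of $g_n$ can be read from partial sums of $\phi_n$. The next lemma states this under the single distribution $Q$, so that different values of $\theta$ can be compared.

\begin{lem}\label{lemread}
Fix $\alpha_1,\dots,\alpha_r\in L^2(\pi;\R^d)$ and put $f_n=(T_{g_n}\alpha_j)_{j\le r}$. For $1\le m\le c_0n/3$ there is a $C\Lambda_n$-Lipschitz map $\Psi_m:\R^K\to\R^r$ such that, if $X_1,\dots,X_m$ are i.i.d.\ from $Q$, then
\[
\E\Big|\Psi_m(S_m)-\sum_{i=1}^mf_n(X_i)\Big|^2\le\frac{Cm^2}{n}.
\]
The constant $C$ does not depend on $m$ or $n$.
\end{lem}

\begin{proof}
Fix $\theta$ and put $N=\lceil2m/c_0\rceil\le n$. The function $\Psi(u)=\E_\theta\Phi_n(u+S_{n-N})-n\E_\theta\hat\theta$ is $\Lambda_n$-Lipschitz. By Lemma \ref{lemhoeff},
\begin{equation}\label{readP}
\E_\theta\Big|\Psi(S_N)-\sum_{i=1}^Ng_n(\theta,X_i)\Big|^2\le N^2\Var_\theta\hat\theta .
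\end{equation}
Write $P_\theta=c_0Q+(1-c_0)Q_\theta$, and generate each of the $N$ observations by first choosing its mixture component. The number drawn from $Q$ is binomial with mean at least $2m$. By Cantelli's inequality, the event $E$ that this number is at least $m$ has probability at least $1/2$.

Given $E$, the first $m$ observations drawn from $Q$ are i.i.d.\ from $Q$ and are independent of the other $N-m$ observations. Let $S^\circ$ and $G^\circ$ be the sums of $\phi_n$ and $g_n(\theta,\cdot)$ over those other observations. Define
\[
\Psi_{\theta,m}(u)=\E\big[\Psi(u+S^\circ)-G^\circ\mid E\big].
\]
This function is measurable in $\theta$ and $\Lambda_n$-Lipschitz in $u$. Jensen's inequality and \eqref{readP} give
\[
\E_Q\Big|\Psi_{\theta,m}(S_m)-\sum_{i=1}^mg_n(\theta,X_i)\Big|^2\le2N^2\Var_\theta\hat\theta .
\]
Let the $j$th component of $\Psi_m(u)$ be $\int\alpha_j(\theta)\cdot\big(\Psi_{\theta,m}(u)-m\E_Qg_n(\theta,X)\big)d\pi(\theta)$. The claim follows from the Cauchy--Schwarz inequality and $\int\Var_\theta\hat\theta\,d\pi\le\cE_n/n$.
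\end{proof}

We now show that each independent sum that can be read in this way costs $\frac12\log n$ in entropy. We use Esseen's concentration inequality \cite{Esseen,TaoVu}: for a random vector $F$ in $\R^r$ and $b>0$,
\begin{equation}\label{esseen}
\sup_y\Pr\big(|F-y|\le b\big)\le C_r\,b^r\int_{|t|\le1/b}\big|\E e^{it\cdot F}\big|\,dt .
\end{equation}

\begin{lem}\label{lemhigh}
For every $\lambda\ge0$, the function $g$ has rank at most $\lfloor K(1+2\lambda)\rfloor$.
\end{lem}

\begin{proof}
Suppose that the rank of $T_g$ is at least $r\ge1$. We show that $r\le K(1+2\lambda)$. Choose $\alpha_1,\dots,\alpha_r$ so that $f=(T_g\alpha_j)_{j\le r}$ has orthonormal components, and let $f_n$ be as in Lemma \ref{lemread}. Then $f_n$ has mean zero, $\E_Q|f_n|^2\le C$, and $f_n\to f$ weakly in $L^2(Q;\R^r)$. In this proof all observations are drawn from $Q$. Write $F_m=\sum_{i\le m}f_n(X_i)$.

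\emph{Step 1: the sums $F_m$ spread in all $r$ directions.} Let $X,X'$ be independent, $V_n=f_n(X)-f_n(X')$ and $V=f(X)-f(X')$. Weak convergence gives $\E[(e\cdot V_n)(e\cdot V)]\to2$, uniformly over unit vectors $e\in\R^r$. The event $\{|V_n|>B\}$ has probability at most $C/B^2$, and its contribution to this expectation is at most $C(\E|V|^2\mathbf 1_{\{|V_n|>B\}})^{1/2}$ in absolute value. Since $V$ is a fixed square integrable variable, we can choose $B\ge1$ that makes the contribution at most $1/2$ for every $n$. As $\E(e\cdot V)^2=2$, the Cauchy--Schwarz inequality gives
\[
\E\big[(e\cdot V_n)^2\mathbf 1_{\{|V_n|\le B\}}\big]\ge1/2
\]
for all large $n$. Now $1-\cos z\ge z^2/4$ for $|z|\le1$. Hence, for $|t|\le1/B$,
\[
\big|\E e^{it\cdot f_n(X)}\big|^2=\E\cos(t\cdot V_n)\le1-|t|^2/8 .
\]
By \eqref{esseen},
\begin{equation}\label{spread}
\sup_y\Pr\big(|F_m-y|\le b\big)\le C\big(b/\sqrt m\big)^r\qquad\text{for all }m\ge1,\ b\ge B .
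\end{equation}

\emph{Step 2: entropy grows at every scale.} Put $\sigma=1/(\Lambda_n\log n)$. Let $Z_i$ be standard Gaussian vectors in $\R^K$, independent of each other and of the observations, and put
\[
Y_m=\sum_{i=1}^m\big(\phi_n(X_i)+\sigma Z_i\big).
\]
Each $Y_m$ has finite differential entropy, denoted by $\Ent(Y_m)$. Fix an integer $M$ with $\log M\ge B$, and let $m\ge1$ satisfy $Mm\le n/\log n$. The constants $C$ below do not depend on $m$ or $M$. Put $m_1=(M-1)m$ and $m_2=Mm$. Since $Y_{m_2}-Y_{m_1}$ is independent of $Y_{m_1}$ and is distributed as $Y_m$, the mutual information of $Y_{m_1}$ and $Y_{m_2}$ equals
\[
\Ent(Y_{Mm})-\Ent(Y_m).
\]

Put $U_j=\Psi_{m_j}(Y_{m_j})$ for $j=1,2$. Lemma \ref{lemread} gives
\[
\E|U_j-F_{m_j}|^2\le\frac{C(Mm)^2}{n}+C\Lambda_n^2\sigma^2Mm\le\frac{CMm}{\log n}.
\]
Let $b=\sqrt m\log M$, and consider the event $\{|U_1-U_2|\le3b\}$. Let $p$ be its probability under the joint law of $(Y_{m_1},Y_{m_2})$, and let $q$ be its probability under the product of the marginals. We have $\E|F_{m_2}-F_{m_1}|^2\le Cm$. Chebyshev's inequality, and \eqref{spread} applied to $F_{m_2}$ with radius $4b$, therefore give
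\[
p\ge1-\frac C{\log^2M}-\frac{CM}{\log n},\qquad q\le C\Big(\frac{\log M}{\sqrt M}\Big)^r+\frac{CM}{\log n}.
\]
By the data processing inequality, the mutual information is at least $p\log(1/q)-\log2$. Given $\epsilon\in(0,1)$, choose $M$ large and then $n$ large. We obtain
\begin{equation}\label{increment}
\Ent(Y_{Mm})-\Ent(Y_m)\ge(1-\epsilon)\frac r2\log M\qquad\text{whenever }Mm\le n/\log n .
\end{equation}

\emph{Step 3: the total entropy is limited.} Let $N$ be the largest power of $M$ not exceeding $n/\log n$. Summing \eqref{increment} over $m=1,M,\dots,N/M$ gives
\[
\Ent(Y_N)-\Ent(Y_1)\ge(1-\epsilon)\frac r2\log N=\big(1-\epsilon-o(1)\big)\frac r2\log n .
\]
On the other hand, $\Ent(Y_1)\ge\Ent(\sigma Z_1)$, and the covariance of $Y_N$ is at most $n(c_0^{-1}+\sigma^2)\mathrm{Id}$. Gaussians maximize entropy for a given covariance, so
\[
\Ent(Y_N)-\Ent(Y_1)\le\frac K2\log\frac{n(c_0^{-1}+\sigma^2)}{\sigma^2}\le\frac K2\big(1+2\lambda+o(1)\big)\log n .
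\]
Let $n\to\infty$ and then $\epsilon\to0$ to get $r\le K(1+2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlower}]
By Lemmas \ref{lemlimit}, \ref{lemlow} and \ref{lemhigh}, $g$ is an influence function of rank at most $r(K,\lambda)$. Hence $\lim\cE_n\ge\|g\|^2\ge J(r(K,\lambda))$.
\end{proof}

\subsection{Proof of Theorem \ref{thmupper}}

We first replace the given moments by integer-valued ones that identify the parameter globally. The following lemma is proved in the appendix.

\begin{lem}\label{lemregular}
There is a bounded $v_0:\cX\to\R^{2d+1}$ whose mean map is an embedding. Moreover, let $r\ge K\ge2d+1$, and let $v:\cX\to\R^r$ satisfy $\int|v|^2\bar p\,d\nu<\infty$ and $G(v)<\infty$. For every $\epsilon>0$ there is a bounded $v':\cX\to\Z^r$ such that $G(v')\le G(v)+\epsilon$ and the mean map of its first $K$ coordinates is an embedding.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmupper}]
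We may assume that $G(v)<\infty$. By Lemma \ref{lemregular}, it suffices to attain $G(v)$ when $v$ is bounded and integer-valued and the mean map of its first $K$ coordinates is an embedding. Then $\mu=\mu_v$ is a $C^2$ embedding with derivative $D_v$. The kernel of $\Sigma_v(\theta)$ does not depend on $\theta$, because the $P_\theta$ are equivalent. Hence the matrix $A=A_v$ in \eqref{Av} is a $C^1$ function on $\Theta$.

\emph{Step 1: an estimator that uses all $r$ moments.} Extend $\mu^{-1}$ to a Lipschitz map $\tau:\R^r\to\Theta$, by extending each coordinate and projecting onto $\Theta$. Define
\[
\rho_0(y)=\tau(y)+A(\tau(y))\big(y-\mu(\tau(y))\big).
\]
This map is Lipschitz on bounded sets. If $y=\mu(\theta)+\xi$, then $\tau(y)=\theta+O(|\xi|)$. Taylor's formula and $AD_v=\mathrm{Id}$ give
\[
\rho_0(y)=\theta+A(\theta)\xi+O(|\xi|^2),
\]
uniformly in $\theta$. Put $\bar v=\frac1n\sum_iv(X_i)$. Since $v$ is bounded, $\E_\theta|\bar v-\mu(\theta)|^4=O(n^{-2})$, and so
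\begin{equation}\label{fullrisk}
n\int\E_\theta|\rho_0(\bar v)-\theta|^2\,d\pi\to G(v).
\end{equation}
If $\lambda<1/2$, then $r=K$. We take $\phi_n=v$, and for $\rho_n$ a fixed Lipschitz map that agrees with $\rho_0$ on the convex hull of the range of $v$. This settles that case.

\emph{Step 2: the encoder.} Let $\lambda\ge1/2$ and $\ell=r-K=\lfloor2\lambda K\rfloor\ge K$. Split $v=(w,z)$, with $w\in\Z^\ell$ and $z\in\Z^K$. We claim that there is a $K\times\ell$ matrix $L$ such that $L\mu_w$ is an embedding and
\begin{equation}\label{dioph}
|Lk|\ge\frac{c\,|k|^{1-\ell/K}}{\log^2(2+|k|)}\qquad\text{for all }k\in\Z^\ell\setminus\{0\}.
\end{equation}
For $\ell=K$ take $L=\mathrm{Id}$. Otherwise take $L=[\mathrm{Id},\ \Xi]$, where the entries of $\Xi$ are independent and uniform on $[0,\eta]$. If $\eta$ is small, then $L\mu_w$ is an embedding for every such $\Xi$. For nonzero $k'\in\Z^{\ell-K}$, the coordinates of $\Xi k'$ modulo one are independent, with densities at most $1+1/\eta$. Hence
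\[
\Pr\Big(\dist(\Xi k',\Z^K)\le\frac{|k'|^{1-\ell/K}}{\log^2(2+|k'|)}\Big)\le\frac{C}{|k'|^{\ell-K}\log^{2K}(2+|k'|)} .
\]
The right side is summable over $k'$, and almost surely none of the distances is zero. The Borel--Cantelli lemma gives \eqref{dioph} for vectors whose last $\ell-K$ coordinates are not all zero. For the remaining vectors, $|Lk|=|k|\ge1$. This proves the claim.

For $y=(y_w,y_z)\in\R^\ell\times\R^K$ define
\[
L_ny=Ly_w+\varepsilon_ny_z,\qquad\varepsilon_n=n^{-\ell/(2K)}(\log n)^{-\ell/K-3}.
\]
The encoder is $\phi_n=L_nv$. It is bounded uniformly in $n$, and its sample mean is $L_n\bar v$.

\emph{Step 3: the decoder.} Put $\delta_n=(\log n)/\sqrt n$ and
\[
\mathcal T_n=\big\{y\in(n^{-1}\Z^\ell)\times\R^K:\ \dist(y,\mu(\Theta))\le\delta_n\big\}.
\]
By Hoeffding's inequality, $\sup_\theta P_\theta(\bar v\notin\mathcal T_n)\le Ce^{-c\log^2n}$. We claim that, for large $n$,
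\begin{equation}\label{invert}
|L_n(y-y')|\ge\varepsilon_n|y-y'|\qquad\text{for all }y,y'\in\mathcal T_n .
\end{equation}
Since $\mu$ is Lipschitz and $L\mu_w$ is an embedding, we have $|L(y_w-y_w')|\ge c|y-y'|-C\delta_n$. Thus \eqref{invert} holds when $|y-y'|\ge C_1\delta_n$, for a large constant $C_1$. It holds with equality when $y_w=y_w'$. In the remaining case, $k=n(y_w-y'_w)$ is a nonzero integer vector with $|k|\le C_1n\delta_n$. Since $\ell\ge K$, \eqref{dioph} gives
\[
|L(y_w-y_w')|\ge\frac{c\,\delta_n(n\delta_n)^{-\ell/K}}{\log^2n}=c\,\varepsilon_n\delta_n\log n .
\]
For large $n$ this exceeds $2\varepsilon_n|y-y'|$, and \eqref{invert} follows.

By \eqref{invert}, the map $L_ny\mapsto\rho_0(y)$ is well defined on $L_n\mathcal T_n$ and is $C/\varepsilon_n$-Lipschitz. Extend each of its coordinates to $\R^K$ and project onto $\Theta$ to obtain $\rho_n$. The sensitivity is at most $C/\varepsilon_n\le n^{\lambda+o(1)}$. When $\bar v\in\mathcal T_n$, the error of the network is at most $|\rho_0(\bar v)-\theta|$. The complementary event contributes at most $Cne^{-c\log^2n}$ to $\cE_n$. Together with \eqref{fullrisk}, this proves the first assertion.

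Finally, under Assumption \ref{A2} the conditions $v\in L^2(Q)$ and $\int|v|^2\bar p\,d\nu<\infty$ are equivalent. By Lemma \ref{lemrank}, every influence function of rank at most $r$ then has the form $A(\theta)(v-\mu_v(\theta))$ with such a $v$ and $AD_v=\mathrm{Id}$. Hence $J(r)=\inf_vG(v)$, and Theorem \ref{thmlower} gives \eqref{exact}.
\end{proof}

\subsection{Proof of Theorem \ref{thmrate}}

\begin{proof}[Proof of Theorem \ref{thmrate}]
Let $g$ be an influence function of rank at most $r$. By \eqref{pyth}, \eqref{HS} and the optimality of the truncated singular value decomposition,
\[
\|g\|^2-J_\infty\ge c_0\|T_g-T_{g^*}\|_{\mathrm{HS}}^2\ge c_0\sum_{j>r}\kappa_j .
\]

For the upper bound, take the kernel of the rank $r$ truncation of $T_{g^*}$ and subtract its $P_\theta$-mean for each $\theta$. The result $\tilde g$ has rank at most $r$, and Assumption \ref{A2} gives $\|\tilde g-g^*\|^2\le c_0^{-1}\sum_{j>r}\kappa_j$. Put
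\[
R(\theta)=\mathrm{Id}-\E_\theta[\tilde gs_\theta^T]=\E_\theta\big[(g^*-\tilde g)s_\theta^T\big].
\]
Then $\int|R|^2d\pi\le C\|\tilde g-g^*\|^2$. With $v_0$ from Lemma \ref{lemregular}, the function $g_0=A_{v_0}(v_0-\mu_{v_0})$ is a bounded influence function of rank at most $2d+1$. Therefore $g=\tilde g+Rg_0$ is an influence function of rank at most $r+2d+1$, and $\|g-g^*\|\le C\|\tilde g-g^*\|$. Now apply \eqref{pyth}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corpkd}]
The influence functions of rank at most $r$ form a weakly closed set, so $J(r)$ is attained when it is finite. By \eqref{pyth}, $J(r)=J_\infty$ if and only if $g^*$ has rank at most $r$. By Lemma \ref{lemrank}, this means that, for almost every $\theta$, the components of $s_\theta$ lie in a fixed space $W$ of dimension at most $r+1$ that contains the constants.

A finite-dimensional space of measurable functions is closed under almost everywhere convergence. By continuity in $\theta$, the last condition then holds for every $\theta$. Integrating along segments, as a limit of Riemann sums, shows that $\log p_\theta-\log p_{\theta'}\in W$ for all $\theta,\theta'$. Thus $r_0\le r$. Conversely, if $r_0\le r$, then difference quotients show that the scores lie in the span of $1,v_1,\dots,v_r$. Hence $J(r)=J_\infty$ exactly when $r\ge r_0$. Parts (i) and (ii) follow from Theorems \ref{thmlower} and \ref{thmupper}.

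For (iii), Theorem \ref{thmrate} gives $J(r)\to J_\infty$. So for every $j$ there are $\lambda_j$ and a sequence of type $(2d+1,\lambda_j)$ with $\cE_n\le J_\infty+1/j$ for large $n$. Its sensitivity is eventually below $\Lambda_n$. Use the $j$th sequence at sample size $n$, where $j=j(n)$ tends to infinity slowly enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corpost}]
Let $\hat\theta$ be the mean of $q_n$, and let $\theta_B$ be the posterior mean. The mean of a distribution is $1$-Lipschitz for $W_2$. Hence $\hat\theta$ is computed by networks of type $(K,\lambda)$, and
\[
\E\,W_2^2\big(q_n,\pi(\cdot\mid X_1,\dots,X_n)\big)\ge\E|\hat\theta-\theta_B|^2=\E|\hat\theta-\theta|^2-\E|\theta_B-\theta|^2 .
\]
Theorem \ref{thmlower} bounds the first term on the right from below. Since $\theta_B$ minimizes the Bayes risk, Corollary \ref{corpkd}(iii) gives $\limsup n\E|\theta_B-\theta|^2\le J_\infty$.
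\end{proof}

\appendix
\section*{Appendix}

We prove Lemma \ref{lemregular} and carry out the computations for the two examples.

\begin{proof}[Proof of Lemma \ref{lemregular}]
The mean map of a bounded function is $C^2$ by Assumption \ref{A1}. For each $\theta$ and unit vector $e$, the mean of the fixed function $\operatorname{sign}(e\cdot s_\theta)$ has a positive derivative at $\theta$ in the direction $e$. By compactness, finitely many such functions give a mean map whose derivative is injective everywhere. This map satisfies the embedding inequality for all sufficiently close pairs. Each remaining pair $\theta,\theta'$ is separated by the mean of $\mathbf 1_{\{p_\theta>p_{\theta'}\}}$, and finitely many of these functions suffice, again by compactness. We obtain a bounded $u:\cX\to\R^N$ such that $\mu_u$ is an embedding.

Let $\Gamma$ be an $r\times N$ standard Gaussian matrix, conditioned to lie in a fixed ball of probability at least $1/2$. For a bounded $v^\circ:\cX\to\R^r$ and $\eta>0$, put $v_\eta=v^\circ+\eta\Gamma u$. We claim that the mean map of the first $K$ coordinates of $v_\eta$ is almost surely an embedding. For a bounded function $f$ define
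\[
\Delta_f(\theta,t,e)=\int_0^1D_f(\theta+ste)\,e\,ds,\qquad t\ge0,\quad|e|=1,\quad\theta,\ \theta+te\in\Theta .
\]
This is a Lipschitz function on a compact set that has $b$-nets of size $O(b^{-2d})$. Since $|\Delta_u|\ge c$, the probability that the first $K$ coordinates of $\Delta_{v_\eta}=\Delta_{v^\circ}+\eta\Gamma\Delta_u$ have norm $O(b)$ at a given point is $O(b^K)$. The probability that they vanish somewhere is therefore $O(b^{K-2d})$ for every small $b$, and so it is zero. By compactness they are bounded away from zero, which proves the claim. The choice $r=K=2d+1$ and $v^\circ=0$ gives $v_0$.

Now let $v$ be given. For each $\eta\in(0,1)$ choose a bounded $v^\circ$ with $\int|v-v^\circ|^2\bar p\,d\nu\le\eta^2$. Then, uniformly in $\theta$ and $\Gamma$,
\[
|D_{v_\eta}-D_v|+|\Sigma_{v_\eta}-\Sigma_v|\le C_0\eta .
\]
The matrix $A=A_v$ vanishes on the common kernel of the matrices $\Sigma_v(\theta)$, and $\Sigma_v(\theta)$ is at least $c_0$ times the covariance of $v$ under $Q$. Hence $\int|A|^2d\pi\le CG(v)<\infty$. It follows that the complement of
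\[
\Theta_\eta=\{\theta:\ C_0\eta|A(\theta)|\le1/2\}
\]
has prior probability $o(\eta^2)$.

On $\Theta_\eta$ use the left inverse $(AD_{v_\eta})^{-1}A$ of $D_{v_\eta}$. The corresponding variance is at most $C|A|^2$, and it converges to $\tr(A\Sigma_vA^T)$ uniformly in $\Gamma$. By dominated convergence, $\Theta_\eta$ contributes at most $G(v)+o(1)$ to $G(v_\eta)$.

Outside $\Theta_\eta$ use the left inverse $D_{v_\eta}^+$, whose variance is at most $C|D_{v_\eta}^+|^2$. Fix $\theta$ and write $D_u=OT$, where $O$ has orthonormal columns and $T$ is a $d\times d$ matrix with $|T^{-1}|\le C$. Put
\[
H=D_{v_\eta}T^{-1}=D_{v^\circ}T^{-1}+\eta\Gamma O .
\]
Before conditioning, $\Gamma O$ is a standard Gaussian matrix, so $H$ has full column rank almost surely. The quantity $|H^+|^2$ is the sum of the inverse squared distances of the columns of $H$ from the spans of the other columns. Given the other columns, each distance is the norm of a shifted Gaussian vector of scale $\eta$ in dimension $r-d+1\ge3$. Its inverse square has expectation at most $C/\eta^2$. Conditioning $\Gamma$ costs at most a factor two, so $\E|D_{v_\eta}^+|^2\le C/\eta^2$. The expected contribution of the complement of $\Theta_\eta$ is thus $o(1)$.

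We can therefore fix $\eta$ and $\Gamma$ so that $G(v_\eta)\le G(v)+\epsilon/2$ and the embedding property holds. Round $v_\eta$ to a fine grid, and call the result $\tilde v$. The embedding property survives a small uniform change of the derivative. Since $A_{v_\eta}$ is bounded, the left inverse $(A_{v_\eta}D_{\tilde v})^{-1}A_{v_\eta}$ shows that $G(\tilde v)\le G(v_\eta)+\epsilon/2$ when the grid is fine enough. Dividing $\tilde v$ by the grid spacing does not change $G$ and gives $v'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corcauchy}]
Both assumptions hold with $Q=P_0$ and $c_0=1/3$. We have $g^*=2s_\theta$ and $s_\theta(x)=2\operatorname{Re}\,(x-\theta+i)^{-1}$. Under $Q$, the variable $\omega=(x-i)/(x+i)$ is uniform on the unit circle. With $a=\theta/(\theta-2i)$,
\[
\frac1{x-\theta+i}=\frac{1-\omega}{(2i-\theta)(1-a\omega)} .
\]
For $k\ge1$, the coefficient of $\omega^k$ in the Fourier series of $s_\theta$ is therefore $-2ia^{k-1}(\theta-2i)^{-2}$. Since $|a|^2\le1/5$, keeping the first $k$ sines and cosines shows that $\sum_{j>2k}\kappa_j\le C5^{-k}$. Theorems \ref{thmupper} and \ref{thmrate} give the upper bound.

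For the lower bound, complexify $T_{g^*}$, which does not change its singular values. Let $f=\sum_{k=0}^rb_k\omega^{-k-1}$ with $|b|=1$. Then
\[
(T_{g^*}^*f)(\theta)=\frac{-4i\,P(\theta)}{(\theta-2i)^{r+2}},\qquad P(\theta)=(\theta-2i)^r\sum_{k=0}^rb_ka^k,
\]
and $P$ is a polynomial in $\theta$ of degree at most $r$. Expanding in Legendre polynomials gives $|P(\theta)|\le C^r\|P\|_{L^2[-1/2,1/2]}$ for complex $|\theta|\le2$. On the circle $|a|=1/2$ we have $|\theta|\le2$ and $|\theta-2i|\ge4/3$. Cauchy's estimates on this circle give $1=|b|\le C^r\|P\|_{L^2[-1/2,1/2]}$. The prior density is bounded below on $[-1/2,1/2]$, so $\|T^*_{g^*}f\|^2\ge C^{-r}$ on the unit sphere of a space of dimension $r+1$. Hence $\kappa_{r+1}\ge C^{-r}$, and Theorems \ref{thmlower} and \ref{thmrate} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corlogistic}]
Both assumptions hold with $Q=P_0$ and $c_0=1/2$. In this proof no constant depends on $d$. The score is $s_\theta=l(\theta\cdot Z,Y)Z$, where $l(t,y)=\partial_t\log(2+y\tanh t)$. The eigenvalues of $I(\theta)$ lie between two positive absolute constants, and $I(\theta)$ acts as a scalar on $\theta^\perp$. In particular $J_\infty\le Cd$.

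Let $g$ be an influence function of rank at most $d^k$, and let $W$ be the space from Lemma \ref{lemrank}. Let $W_1$ consist of the restrictions of its elements to $Y=1$. Draw $\theta\sim\pi$ and a uniform unit vector $e\perp\theta$. By \eqref{pyth} and \eqref{minor},
\[
\|g\|^2-J_\infty\ge c(d-1)\,\E\dist^2\big(l(\theta\cdot Z,1)(e\cdot Z),\,W_1\big),
\]
where the distance is taken in Gaussian $L^2$.

Let $h_j$ be the orthonormal Hermite polynomials, and let $a_j(t)$ be the $j$th Hermite coefficient of $z\mapsto l(tz,1)$. The function $l(\cdot,1)$ is bounded and not constant, so it is not a polynomial. Hence $a_j(1)\ne0$ for some $j\ge k$. Put $u=\theta/|\theta|$. The projection of $l(\theta\cdot Z,1)(e\cdot Z)$ onto the Hermite space of degree $j+1$ is $a_j(|\theta|)\zeta$, where $\zeta=h_j(u\cdot Z)(e\cdot Z)$ has norm one. For an independent copy $(u',e')$, Wick's formula gives
\[
\langle\zeta,\zeta'\rangle=(e\cdot e')(u\cdot u')^j+j(e\cdot u')(u\cdot e')(u\cdot u')^{j-1}.
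\]
Each factor is an inner product of two independent uniform unit vectors. By H\"older's inequality, $\E\langle\zeta,\zeta'\rangle^2\le C_jd^{-j-1}$.

Let $\Pi$ be the orthogonal projection onto the image of $W_1$ in this Hermite space. Its rank is at most $d^k+1$, so
\[
\E\|\Pi\zeta\|^2=\tr\big(\Pi\,\E[\zeta\otimes\zeta]\big)\le\big((d^k+1)\,\E\langle\zeta,\zeta'\rangle^2\big)^{1/2}\le C_jd^{-1/2}.
\]
As $d\to\infty$, $|\theta|\to1$ in probability, and $a_j$ is continuous and bounded. The expected squared distance above is therefore at least $a_j(1)^2-o(1)$, uniformly in $g$. This gives $J(d^k)\ge(1+\epsilon_k)J_\infty$ for large $d$, and Theorem \ref{thmlower} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alsing}
{\sc Alsing, J., and Wandelt, B.}
Generalized massive optimal data compression.
{\em Monthly Notices of the Royal Astronomical Society: Letters 476} (2018), L60--L64.

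\bibitem{Carrasco}
{\sc Carrasco, M., and Florens, J.-P.}
On the asymptotic efficiency of GMM.
{\em Econometric Theory 30} (2014), 372--406.

\bibitem{Chan}
{\sc Chan, J., Perrone, V., Spence, J., Jenkins, P., Mathieson, S., and Song, Y.}
A likelihood-free inference framework for population genetic data using exchangeable neural networks.
In {\em Advances in Neural Information Processing Systems} (2018).

\bibitem{Darmois}
{\sc Darmois, G.}
Sur les lois de probabilit\'e \`a estimation exhaustive.
{\em Comptes Rendus de l'Acad\'emie des Sciences 200} (1935), 1265--1266.

\bibitem{Dembo}
{\sc Dembo, A., Kagan, A., and Shepp, L.~A.}
Remarks on the maximum correlation coefficient.
{\em Bernoulli 7} (2001), 343--350.

\bibitem{Denny}
{\sc Denny, J.~L.}
A continuous real-valued function on $E^n$ almost everywhere 1-1.
{\em Fundamenta Mathematicae 55} (1964), 95--99.

\bibitem{Efron}
{\sc Efron, B., and Stein, C.}
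The jackknife estimate of variance.
{\em The Annals of Statistics 9} (1981), 586--596.

\bibitem{Esseen}
{\sc Esseen, C.-G.}
On the Kolmogorov--Rogozin inequality for the concentration function.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete 5} (1966), 210--216.

\bibitem{Fearnhead}
{\sc Fearnhead, P., and Prangle, D.}
Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation.
{\em Journal of the Royal Statistical Society, Series B 74} (2012), 419--474.

\bibitem{Hansen}
{\sc Hansen, L.~P.}
Large sample properties of generalized method of moments estimators.
{\em Econometrica 50} (1982), 1029--1054.

\bibitem{Hipp}
{\sc Hipp, C.}
Sufficient statistics and exponential families.
{\em The Annals of Statistics 2} (1974), 1283--1292.

\bibitem{Huggins}
{\sc Huggins, J., Adams, R.~P., and Broderick, T.}
PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference.
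In {\em Advances in Neural Information Processing Systems} (2017).

\bibitem{Koopman}
{\sc Koopman, B.~O.}
On distributions admitting a sufficient statistic.
{\em Transactions of the American Mathematical Society 39} (1936), 399--409.

\bibitem{Li}
{\sc Li, W., and Fearnhead, P.}
On the asymptotic efficiency of approximate Bayesian computation estimators.
{\em Biometrika 105} (2018), 285--299.

\bibitem{Motahari}
{\sc Motahari, A.~S., Oveis-Gharan, S., Maddah-Ali, M.-A., and Khandani, A.~K.}
Real interference alignment: exploiting the potential of single antenna systems.
{\em IEEE Transactions on Information Theory 60} (2014), 4799--4810.

\bibitem{Transfer}
Neural estimation with Deep Sets: sample-size transfer and statistical efficiency.
arXiv:2612.21119, 2026.

\bibitem{Pitman}
{\sc Pitman, E.~J.~G.}
Sufficient statistics and intrinsic accuracy.
{\em Proceedings of the Cambridge Philosophical Society 32} (1936), 567--579.

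\bibitem{Radev}
{\sc Radev, S.~T., Mertens, U.~K., Voss, A., Ardizzone, L., and K\"othe, U.}
BayesFlow: learning complex stochastic models with invertible neural networks.
{\em IEEE Transactions on Neural Networks and Learning Systems 33} (2022), 1452--1466.

\bibitem{Sainsbury}
{\sc Sainsbury-Dale, M., Zammit-Mangion, A., and Huser, R.}
Likelihood-free parameter estimation with neural Bayes estimators.
{\em The American Statistician 78} (2024), 1--14.

\bibitem{Sauer}
{\sc Sauer, T., Yorke, J.~A., and Casdagli, M.}
Embedology.
{\em Journal of Statistical Physics 65} (1991), 579--616.

\bibitem{Syed}
{\sc Syed, A., Nambiar, A., and Siegel, J.~W.}
Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling.
arXiv:2605.08377, 2026.

\bibitem{Tao}
{\sc Tao, T.}
Sumset and inverse sumset theory for Shannon entropy.
{\em Combinatorics, Probability and Computing 19} (2010), 603--639.

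\bibitem{TaoVu}
{\sc Tao, T., and Vu, V.~H.}
{\em Additive Combinatorics}.
Cambridge University Press, 2006.

\bibitem{Vaart}
{\sc van der Vaart, A.~W.}
{\em Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{Wagstaff}
{\sc Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M.~A.}
On the limitations of representing functions on sets.
In {\em International Conference on Machine Learning} (2019).

\bibitem{Wehenkel}
{\sc Wehenkel, A., Kagan, M., Heinrich, L., and Pollard, C.}
It just takes two: scaling amortized inference to large sets.
arXiv:2605.07972, 2026.

\bibitem{Zaheer}
{\sc Zaheer, M., Kottur, S., Ravanbakhsh, S., P\'oczos, B., Salakhutdinov, R., and Smola, A.~J.}
Deep Sets.
In {\em Advances in Neural Information Processing Systems} (2017).

\bibitem{Zammit}
{\sc Zammit-Mangion, A., Sainsbury-Dale, M., and Huser, R.}
Neural methods for amortized inference.
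arXiv:2404.12484, 2024.

\end{thebibliography}

\end{document}
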